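# Case-Crossover Data Identify How Far a Trigger Brings Events Forward

Claude

*Autonomous unpublished manuscript*

## Abstract

A case-crossover study can show that a transient treatment triggers an acute outcome. It has not been clear whether it can show what the trigger costs, since a triggered event might have happened an hour later anyway. We prove that it can. If treatment is transient, never protective, and stationary given unmeasured baseline confounders, then the treatment histories of cases alone identify the whole distribution of the time by which events were brought forward. They even identify the joint law, among cases, of the counterfactual event times under all treatment regimes. No rare outcome, constant effect or frailty model is assumed. The bias of the usual estimator found by Shahn, Hernán and Robins turns out to be a trace of this distribution. We also determine how many cases are needed. Under a bounded hazard ratio and serially independent treatment, accuracy $\epsilon$ at horizon $d$ takes $d^{(1+o(1))\log(1/\epsilon)/\log(1/\gamma)}$ cases, for an explicit $\gamma$. An estimator built from discordant pairs attains this exponent, and a cohort with randomized treatment cannot improve it.

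## 1 Introduction

In a case-crossover study (Maclure, 1991), each case's treatment just before an event is compared with the same person's earlier treatment. Mittleman et al. (1993) used the design to estimate that heavy exertion raises the immediate risk of myocardial infarction (MI) about sixfold. Shahn, Hernán and Robins (2020), henceforth SHR, gave the design a counterfactual analysis. They showed that strong common causes of the outcome at different times, such as a blood clot, bias its hazard ratio estimate, and that effect heterogeneity does too. They concluded that the design is more dependable for testing than for estimation.

Even a correct hazard ratio leaves open whether avoiding the trigger would do much good. The MIs that exertion triggers may have been hours away or decades away. Environmental epidemiologists call short advances *harvesting*. They have studied it through time scale decompositions (Zeger et al., 1999), distributed lags (Zanobetti et al., 2000), frail pool models (Murray and Nelson, 2000) and the response to a lasting change in exposure (Rabl et al., 2011). Roberts and Switzer (2004) found that distributed lag estimates of harvesting can mislead. There is also a basic obstacle. The same treated and untreated survival curves can result from a few people losing much time or from many losing a little. So in general even a trial identifies the mean time lost but not its distribution (Robins and Greenland, 1989, 1991).

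We show that this obstacle disappears for transient, never protective treatments, and that cases alone suffice. The same common causes that bias the hazard ratio leave a deficit of treatment before events, and the distribution of time lost can be read from that deficit.

Several of our tools are borrowed. At horizon zero, our identification argument is the familiar one for the probability of causation under monotonicity (Pearl, 1999). Recovering a conditional law from one stationary past goes back to Ornstein (1978). Blackwell and Yamauchi (2021) use long treatment histories to remove baseline confounding. Our estimator extrapolates as in unseen species and population recovery problems (Efron and Thisted, 1976; Polyanskiy et al., 2017), using low order weights like those of Cortez-Rodriguez et al. (2023). The lower bound uses moment matching (Lepski et al., 1999).

Section 2 describes the data and Section 3 the estimand. Section 4 gives the identification theorem and relates it to the SHR bias. Section 5 determines the number of cases required, and Section 6 concludes. Proofs are in the appendices.

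## 2 Data Generating Process

### 2.1 Notation

Subjects are independent and identically distributed, and are at risk at times $1,\dots,T$. Let $A=(A_j)_{j\in\mathbb Z}$ be the binary treatments a subject would take while free of the outcome. As in SHR, $V$ denotes baseline confounders and $U$ the trajectory of other common causes of the outcome. Both are unobserved and may have any dimension.

Let $Y_j^a$ indicate that the outcome would occur at time $j$ if the subject reached that time and received treatment $a$. Put $Y_j^a=0$ for $j\le0$, and write $Y$ for the collection of all $Y_j^a$. Let $K^{\bar a}\in\{1,\dots,T,\infty\}$ be the event time under regime $\bar a$, where $\infty$ means no event by $T$. We write $K^0$ for the event time if never treated and $K$ for the actual event time.

### 2.2 The Case-Crossover Design

A case is a subject with $K\le T$, and we assume $P(K\le T)>0$. We observe a random sample of $n$ cases. The complete record of a case is
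$$O=(K,\;A_K,A_{K-1},A_{K-2},\dots).$$
Non-cases, the size of the cohort, and treatments after the event are all unobserved. The unbounded history is an idealization. Our main estimator uses only $A_K,\dots,A_{K-W}$ for a finite look-back $W$ that does not depend on $T$.

## 3 An Estimand for Time Lost

The time lost by a case is $D=K^0-K$. Our estimand is its distribution function,
$$F(d)=P(D\le d\mid K\le T),\qquad d=0,1,2,\dots$$
In the MI study, $1-F(0)$ is the fraction of MIs brought on by exertion, and $F(d)-F(0)$ is the fraction advanced by between one and $d$ hours. The remaining fraction $1-F(d)$ would have been postponed by more than $d$ hours, or past the end of follow-up. For $d<T-1$ this is a cross-world quantity, since it involves the joint law of $K$ and $K^0$.

## 4 Identification from Cases Alone

### 4.1 Assumptions

The first two assumptions hold under the causal graph of SHR, read as a structural equation model with independent errors.
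$$\textbf{Transient Effects and Consistency: } K^{\bar a}=\min\{j\le T:Y_j^{a_j}=1\},\quad K=K^{A}. \tag{1}$$
$$\textbf{Exchangeability: } A\perp\!\!\!\perp (U,Y)\mid V. \tag{2}$$
In the MI study they exclude delayed effects of exertion and confounders that vary by the hour. Next we assume
$$\textbf{No Time Trends: } A\text{ is stationary given }V. \tag{3}$$
This is stronger than the pairwise conditions of SHR, but it permits any serial dependence, varying in any way between subjects. We also need
$$\textbf{Positivity: } \pi_j:=P(A_j=1\mid A_{<j},V)<1\ \text{ almost surely}. \tag{4}$$
Finally, we say what it means for treatment to be a trigger:
$$\textbf{Monotonicity: } Y_j^0\le Y_j^1\ \text{ for all }j. \tag{5}$$
That is, exertion never averts an MI that would have occurred in the same hour at rest.

### 4.2 The distribution of time lost

**Theorem 1.** *Assume (1)–(4). There is a fixed measurable function $h$, the same for every data generating process, with $\pi_j=h(A_{j-1},A_{j-2},\dots)$ almost surely. Moreover:*

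*(i) Under (5), for every $d\ge0$,*
$$F(d)=E\left[\prod_{i=0}^{d}\frac{1-A_{K-i}}{1-\pi_{K-i}}\;\middle|\;K\le T\right]. \tag{6}$$
*Without (5), the right side is an upper bound on $F(d)$.*

*(ii) Under (5), if also $\pi_j>0$ almost surely, then the law of $O$ among cases determines the joint law of $O$ and all the counterfactual event times $(K^{\bar a})_{\bar a\in\{0,1\}^T}$ among cases.*

The proof is in Appendix 1. For intuition, imagine that everyone stops exercising. The incidence of MI falls, and then recovers as postponed events come due. Events postponed by at most $d$ hours have all returned to the incidence after $d$ hours, so the recovery traces out $F$. Formula (6) reconstructs this experiment from cases who happened not to exercise.

If (5) is in doubt, (6) still gives a lower bound on the fraction of cases who lost more than $d$ periods.

### 4.3 The bias due to common causes of the outcome

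Suppose treatments are independent coin flips with common probability $p=1-q$, that (5) holds, and that the hazard ratio is a constant $\beta$. With one control at lag one, the Mantel–Haenszel estimator converges to
$$\beta\tau=\frac{P(A_K=1,A_{K-1}=0\mid K\le T)}{P(A_K=0,A_{K-1}=1\mid K\le T)},$$
where $\tau$ is the SHR bias factor. By (6), a fraction $qF(0)$ of cases have $A_K=0$, and a fraction $q^2F(1)$ have $A_K=A_{K-1}=0$. The denominator is the difference of these. The numerator is $(\beta p/q)\,q^2F(1)$. Hence
$$\tau-1=\frac{P(D=1\mid K\le T)}{F(0)-qF(1)}. \tag{7}$$
In this setting there is bias exactly when some events are advanced by one period.

In the first simulation of SHR, $p=1/2$, and a rare clot gives two hours with hazards $0.45$ untreated and $0.9$ treated. Neglecting second clots and the ends of follow-up, $F(0)=0.667$ and $F(1)=0.780$. Then (7) gives $\beta\tau=2.82$, matching their reported $2.8$. The same data show that 11% of MIs were advanced by an hour, and that 22% occurred in people who would have outlasted the clot at rest.

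## 5 Analysis of the Number of Cases Required

With coin flip treatment, the weight in (6) has second moment $q^{-(d+1)}F(d)$. Without a further assumption this exponential cost is unavoidable. Take $T=d+1$ and $(Y_j^0,Y_j^1)=(0,1)$ for $1\le j\le d$. Setting $Y_T^0=Y_T^1$ to 0 or to 1 gives $F(d)=0$ or $1$, yet the two laws of a case record differ by only $q^d$ in total variation.

That example has an infinite hazard ratio. Write $\lambda_j^a=P(Y_j^a=1\mid V,U)$, fix $1<B<\infty$, and assume
$$\textbf{Bounded Hazard Ratio: } \lambda_j^1\le B\lambda_j^0,\text{ and the pairs }(Y_j^0,Y_j^1)\text{ are independent given }(V,U). \tag{8}$$
Hazards may still be large, and both hazards and their ratios may vary over subjects and times.

Fix $0<p<1$. Let $\mathcal M_0$ be the set of processes, with any $T$, that satisfy (1)–(5) and (8) and whose treatments given $V$ are independent Bernoulli($\pi$) with unknown $\pi=\pi(V)\le p$. Define $\mathcal M_\ell$ likewise, with treatments given $V$ Markov of order $\ell$ and every transition probability into treatment at most $p$. Put
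$$q=1-p,\qquad r=1-\frac1B,\qquad \gamma=\frac{rp}{1-r^2q}\in(0,1).$$
For example, $B=6$ and $p=0.01$ give $\gamma\approx0.027$. From now on $d\ge1$, and $C$ denotes constants depending only on $p$, $B$ and, where relevant, $\ell$.

### 5.1 An estimator based on discordant pairs

Choose integers $J\ge0$ and $L,M\ge1$. Lags $1,\dots,d$ before the event are the *recent* times. Divide the next lags into $M$ *control blocks*, each of length $d+(J+1)L$. The look-back is thus $W=d+M\{d+(J+1)L\}$. For each case and each block:

- Pair the first $d$ control times with the $d$ recent times. Let $n_+$ count pairs treated only at the control time, and $n_-$ pairs treated only at the recent time. Let $e_j$ be the coefficient of $t^j$ in $(1+t)^{n_+}(1-t)^{n_-}$.
- Cut the rest of the block into strings numbered $0,\dots,J$, each of length $L$. Let $R_i$ be the position of the first untreated time in string $i$, or $L$ if there is none.
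- With $\kappa=rq\gamma$, compute
$$X=(1-A_K)\sum_{j=0}^J b_j\,R_0\cdots R_j\,e_j,\qquad b_j=(1+\kappa)^j\sum_{i=0}^{J-j}\binom{-j}{i}\kappa^i. \tag{9}$$

The estimator $\widehat F(d)$ is the average of $X$ over blocks and cases.

**Theorem 2.** *(i) Throughout $\mathcal M_0$, the root mean squared error of $\widehat F(d)$ is at most*
$$C(J+1)\gamma^{J+1}+C^{J+1}\left(p^L+\frac1M+\sqrt{\frac{d^J}{n}}\right).$$
*(ii) For each $\ell\ge1$ there is $\gamma_\ell<1$, depending only on $p,B,\ell$, such that for every $J$ some estimator based on complete case records has root mean squared error at most $C\gamma_\ell^{J+1}+C^{J+1}d^J/\sqrt n$ throughout $\mathcal M_\ell$.*

The proof is in Appendix 2. The bias bounds depend on neither the horizon nor the length of follow-up.

The proof also explains one failure of lag-by-lag analyses. It shows that in $\mathcal M_0$ we have $F(d)=\psi_0+\psi_1+\dots+\psi_d$, where $\psi_j\ge0$ collects the $j$-way interactions among lags. Adding up the effects of withholding treatment at one earlier lag at a time yields only $\psi_0+\psi_1$. This can understate harvesting but cannot overstate it.

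### 5.2 No estimator does better

**Theorem 3.** *There is $C$ such that, for all $J\ge0$ and*
$$1\le n\le\left\{\frac{d}{C(J+1)^2}\right\}^{J+1},$$
*there are two processes in $\mathcal M_0$ for which every estimator of $F(d)$ from $n$ complete case records has root mean squared error at least $\gamma^{J+1}/\{C(J+1)\}$ under one of them. Both have constant hazard ratio $B$ and treatment randomized at each time with known probability $p$. The conclusion also holds for $n$ subjects sampled from the full cohort.*

The proof is in Appendix 3. Together the theorems show that accuracy improves in steps. If $d\to\infty$ with $d^J\ll n\ll d^{J+1}$, the best attainable worst case error is $\gamma^{J+1}$, up to a factor $C(J+1)$.

**Corollary.** *Let $n^*(\epsilon,d)$ be the least number of cases for which some estimator of $F(d)$ has root mean squared error at most $\epsilon$ throughout $\mathcal M_0$. If $\epsilon\to0$ and $\log d/\log\log(1/\epsilon)\to\infty$, then*
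$$\log n^*(\epsilon,d)=(1+o(1))\,\frac{\log d\,\log(1/\epsilon)}{\log(1/\gamma)}.$$
*The estimator $\widehat F(d)$ attains this with look-back $W\le d\,\epsilon^{-C}$. For $\mathcal M_\ell$, $\log n^*$ has the same order.*

*Proof.* For the upper bound, take the least $J$ that makes the first term of Theorem 2(i) at most $\epsilon/2$. Then $L=O(\log(1/\epsilon))$, $M=\epsilon^{-O(1)}$ and $n=d^J\epsilon^{-O(1)}$ suffice. For the lower bound, take the largest $J$ for which the error in Theorem 3 exceeds $\epsilon$. Both choices satisfy $J\sim\log(1/\epsilon)/\log(1/\gamma)$ and $\log J=o(\log d)$. For $\mathcal M_\ell$, use Theorem 2(ii) and $\mathcal M_0\subset\mathcal M_\ell$. ∎

## 6 Discussion

The histories collected in a case-crossover study carry information well beyond an immediate relative risk. For a transient trigger they determine how many cases lost time and how much. With serially independent treatment, unmeasured baseline confounding and the absence of non-cases do not change the exponent of the required sample size.

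The results have limits. Transience and monotonicity are assumptions about individuals and need subject matter support. Exact identification uses an unbounded history, and the finite version needs stationarity over a window much longer than $d$. We have found the sharp constant $\gamma$ only for serially independent treatment. Treatments are independent across subjects, so a pollution series shared by a whole city is not covered.

For practice, the cost grows with the horizon. Whether a trigger advances events by only a few periods can be answered with low order statistics. Whether it advances them by thousands of periods cannot be answered precisely without very large samples or a model for frailty.

## Appendix 1: Proof of Theorem 1

**The function $h$.** By (3), shifting $A$ preserves the law of $(V,A)$. Let $\mathcal I$ be the invariant $\sigma$-field, which contains $\sigma(V)$. By the ergodic theorem, the limiting frequency of any binary word in the past of time $j$ is almost surely its conditional probability given $\mathcal I$.

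Let $x=(A_{j-m},\dots,A_{j-1})$. Let $h_m$ be the frequency of $(x,1)$ divided by that of $x$, or zero if this is undefined. Then $h_m=P(A_j=1\mid A_{j-m},\dots,A_{j-1},\mathcal I)$ almost surely. By martingale convergence,
$$h:=\limsup_m h_m=P(A_j=1\mid A_{<j},\mathcal I).$$
Since $h$ is a function of $A_{<j}$ alone, conditioning on $(A_{<j},V)$ gives $h=\pi_j$. By (2),
$$P(A_j=1\mid A_{<j},V,Y)=h(A_{j-1},A_{j-2},\dots). \tag{10}$$

**(i)** Fix $1\le l\le T$ and let
$$\mathcal E_l=\{K\ge l-d,\ \ Y_j^0=0\text{ for }l-d\le j<l,\ \ Y_l^0=1\}.$$
This event is determined by $Y$ and $A_{<l-d}$. It coincides with $\{K=l\}$ when $A_{l-d}=\dots=A_l=0$. By (10), each factor $(1-A_j)/(1-\pi_j)$ has conditional mean one. Integrating the factors out from $j=l$ downward gives
$$E\left[1\{K=l\}\prod_{j=l-d}^l\frac{1-A_j}{1-\pi_j}\right]=P(\mathcal E_l).$$
Now $\mathcal E_l\supset\{K^0=l,\ K\ge l-d,\ K\le T\}$. Summing over $l$ and dividing by $P(K\le T)$ proves the upper bound. Under (5), $K\le K^0$, so $K\ge l-d$ forces $Y_j^0=0$ for all $j<l-d$. The inclusion is then an equality, which proves (6).

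**(ii)** Define the set of *vulnerable times*
$$S=\{j\le T: j<K^0,\ Y_j^1=1\}.$$
Identify a regime with its set $a\subset\{1,\dots,T\}$ of treated times. By (1) and (5),
$$K^a=\min\big(\{K^0\}\cup(S\cap a)\big). \tag{11}$$

Let $H=(A_j)_{j\le0}$. By (10), the probability of following $a$ through time $l$, given $(H,Y)$, is a known function $\nu_l(a\mid H)$. It is a product of factors $h$ and $1-h$. As $0<\pi_j<1$, induction on $l$ shows that it is almost surely positive. Hence for any measurable $\Gamma$ and $l\le T$,
$$\frac{P(H\in\Gamma,K^a=l)}{P(K\le T)}=E\left[\frac{1\{H\in\Gamma,\ K=l,\ A\text{ follows }a\text{ through }l\}}{\nu_l(a\mid H)}\;\middle|\;K\le T\right].$$

Call a function $f$ of $Y$ *known* if $E[1\{H\in\Gamma\}f]/P(K\le T)$ is determined by the law of $O$ among cases, for all $\Gamma$. Known functions form a linear space containing every $1\{K^a=l\}$ with $l\le T$. By (11),
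$$1\{K^0=l,\ S\cap a=\emptyset\}=1\{K^a=l\}\qquad(l\le T,\ a\subset\{1,\dots,l-1\}),$$
$$1\{K^0=\infty,\ S\cap a\ne\emptyset\}=1\{K^a\le T\}-1\{K^0\le T\}.$$
So $1\{K^0=l,S\subset s\}$ and $1\{K^0=\infty,S\not\subset s\}$ are known for every set $s$.

Möbius inversion gives
$$1\{S=s\}=\sum_{s'\subset s}(-1)^{|s\setminus s'|}1\{S\subset s'\}.$$
When $s\neq\emptyset$ the signs sum to zero, so $1\{S\subset s'\}$ may be replaced by $-1\{S\not\subset s'\}$. Therefore $1\{K^0=l,S=s\}$ is known for all $(l,s)\ne(\infty,\emptyset)$. Subjects of the excluded type are never cases.

Multiplying these measures by $\nu_T(a\mid H)$ and restricting to $K^a\le T$ gives the joint law of $(H,A_1,\dots,A_T,K^0,S)$ among cases. By (11), this determines the asserted law. ∎

## Appendix 2: Proof of Theorem 2

Write $E^*[f]=E[f\,1\{K^0\le T\}]/P(K\le T)$, and let $S$ be as in Appendix 1.

**Lemma.** *Under (1), (5) and (8), for $j\ge0$ and $1\le x<1/r$,*
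$$E^*\binom{|S|}{j}\le(B-1)^j,\qquad E^*x^{|S|}\le\frac{1-r}{1-rx}. \tag{12}$$

*Proof.* Condition on $V$, $U$ and the set of times with $Y_j^1=1$. At those times the $Y_j^0$ are independent, each equal to one with probability at least $1/B$. At other times they are zero. The event $\{K^0\le T,|S|\ge s\}$ requires the first $s$ of them to be zero and a later one to be one. Its conditional probability is at most $r^s$ times that of $\{K^0\le T\}$. Since $K\le K^0$, we get $E^*1\{|S|\ge s\}\le r^s$ for all $s\ge0$. Comparison with the geometric law having these tails gives (12). ∎

### Part (i)

**Step 1: a polynomial with bounds free of $d$.** Let $N$ be the number of points of $S$ in $[K^0-d,K^0-1]$. Define
$$\psi(t)=E^*\left[(1-\pi)^{|S|-N}(1-\pi+\pi t)^N\right]=\sum_{j}\psi_jt^j,$$
so that
$$\psi_j=E^*\left[\binom Nj\pi^j(1-\pi)^{|S|-j}\right]. \tag{13}$$
By (11), a subject with $K^0\le T$ has $D\le d$ exactly when untreated at the $|S|-N$ earlier points of $S$. Thus $\psi(1)=F(d)$.

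For complex $t$, the number $1-\pi+\pi t$ is a convex combination of $1$ and $q+pt$. Put $y=r(q+pt)$. Applying (12) with $x=\max(1,|q+pt|)$ gives
$$|\psi(t)|\le\frac1{1-|y|}\qquad\text{whenever }|y|<1.$$

**Step 2: extrapolation.** Let $\alpha=rq$ and substitute $y=(\alpha+w)/(1+\alpha w)$ for $|w|<1$. Then $1-|y|\ge(1-\alpha)(1-|w|)/2$, and
$$t(w)=\frac{(1-\alpha^2)w}{rp(1+\alpha w)},\qquad t(\gamma u)=\frac{(1+\kappa)u}{1+\kappa u}.$$
In particular $t(\gamma)=1$. Write $\psi(t(w))=\sum_i g_iw^i$. Cauchy's estimate on $|w|=(i+1)/(i+2)$ gives $|g_i|\le C(i+1)$.

The number $b_j$ in (9) is the sum of the coefficients of $u^0,\dots,u^J$ in $t(\gamma u)^j$. Hence $\sum_{j\le J}b_j\psi_j=\sum_{i\le J}g_i\gamma^i$, and
$$\Big|F(d)-\sum_{j\le J}b_j\psi_j\Big|\le\sum_{i>J}|g_i|\gamma^i\le C(J+1)\gamma^{J+1}. \tag{14}$$
Since $\kappa<1$, we also have $|b_j|\le2^j\binom Jj$, so $\sum_j|b_j|\le3^J$.

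**Step 3: the mean.** Let $X_j=(1-A_K)R_0\cdots R_je_j$. By (11),
$$\{K\le T,\ A_K=0\}=\{K^0\le T,\ A=0\text{ on }S\cup\{K^0\}\}.$$
Given $(V,Y)$ with $K^0\le T$, this event has probability $(1-\pi)^{|S|+1}$. Condition on it as well. The treatments before $K$ are then independent, zero on $S$ and Bernoulli($\pi$) elsewhere.

In a block, let $Z_i$ be the control treatment minus the recent treatment in pair $i$. Then $e_j=\sum_{|I|=j}\prod_{i\in I}Z_i$. The variables $Z_1,\dots,Z_d,R_0,\dots,R_J$ are conditionally independent. Each $Z_i$ has mean zero unless its pair meets $S$, and at most $|S|$ pairs do.

Suppose the control block contains no point of $S$. Then $N$ of the $Z_i$ have mean $\pi$, and each $R_i$ has mean $(1-\pi^L)/(1-\pi)$. After multiplication by $(1-\pi)^{|S|+1}$, the conditional mean of $X_j$ is $(1-\pi^L)^{j+1}$ times the integrand in (13). That integrand is at most $\binom{|S|}j$.

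At most $|S|$ blocks contain a point of $S$. In each of them, the conditional mean of $X_j$ is at most $q^{-j-1}\binom{|S|}j$ in absolute value. So the block average $\bar X_j$ satisfies
$$\big|E[\bar X_j\mid K\le T]-\psi_j\big|\le E^*\left[\binom{|S|}j\left\{(j+1)p^L+\frac{2|S|}{Mq^{j+1}}\right\}\right]\le C^{j+1}\Big(p^L+\frac1M\Big). \tag{15}$$
The last step uses (12) and $s\binom sj=(j+1)\binom s{j+1}+j\binom sj$.

**Step 4: the variance.** Keep the same conditioning. Each $R_i$ is dominated by a geometric variable with success probability $q$, so its second moment is at most $2/q^2$.

Expand $e_j^2$ as a sum over sets $I,I'$. Every term is at most one in absolute value. A term has mean zero unless $I$ and $I'$ agree outside the pairs that meet $S$. There are at most $d^j\sum_{i\le j}\binom{|S|}i$ such terms. By (12),
$$E[X_j^2\mid K\le T]\le(2/q^2)^{j+1}(Bd)^j.$$
By Minkowski's inequality, $\widehat F(d)$ has standard deviation at most $C^{J+1}\sqrt{d^J/n}$. Together with (14) and (15), this proves (i).

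### Part (ii)

Now set $Z_i=(1-A_{K-i})/(1-\pi_{K-i})-1$. By Theorem 1 this is a function of the record, and $|Z_i|\le1/q$. Define
$$\psi(t)=E\Big[(1+Z_0)\prod_{i=1}^d(1+tZ_i)\;\Big|\;K\le T\Big].$$
Then $\psi(1)=F(d)$ by (6). For $t\in[0,1]$, the factor $1+tZ_i$ is the likelihood ratio for multiplying the treatment probability at that time by $1-t$. Hence $\psi(t)=E^*Q(t)$, where $Q(t)$ is the probability, given $(V,Y)$, of no treatment on $S$ when the chain is so modified at times $K^0-d,\dots,K^0-1$.

Construct the modified chain as
$$A_j=\xi_j\,1\{\zeta_j\le\pi(A_{j-\ell},\dots,A_{j-1},V)\},$$
where $\pi(\cdot)$ is the transition probability into treatment. The $\zeta_j$ are independent uniforms. The $\xi_j$ are independent Bernoulli($1-t$) at the modified times and equal one at other times.

Cut the time axis into intervals of length $\ell$. Call an interval a *reset* if all its $\zeta_j$ exceed $p$. Resets occur independently with probability $\eta=q^\ell$. After a reset the state is all zeros, whatever came before. This makes the recursion well defined, and at $t=0$ it yields the unique stationary law.

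Given $\zeta$, the treatment at $s\in S$ depends only on the $\xi_j$ in its own interval and in the run of non-reset intervals just before it. Let $\Delta$ be the number of intervals involved for all of $S$. To bound $\Delta$, start from the latest point of $S$ and examine earlier intervals until a reset is found. Then move to the latest point not yet covered and repeat. Each search examines fresh intervals. So $\Delta$ is stochastically dominated by a sum of $|S|$ independent geometric($\eta$) variables on $\{1,2,\dots\}$.

Thus $Q$ is an average over $\zeta$ of polynomials of degree at most $\ell\Delta$, each bounded by one on $[0,1]$. Bernstein's lemma states that a polynomial of degree $k$ bounded by one on $[0,1]$ is bounded by $\rho^k$ inside the ellipse with foci $0,1$ and semi-axes summing to $\rho/2$. Choose $\rho>1$ so close to one that
$$x=\frac{\eta\rho^\ell}{1-(1-\eta)\rho^\ell}\in(1,1/r).$$
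Then $|\psi|\le E^*x^{|S|}\le C$ on the ellipse, by (12).

Let $\phi$ map the unit disc conformally onto the ellipse, with $\phi(0)=0$ and $\phi(\gamma_\ell)=1$ for some $\gamma_\ell\in(0,1)$. Let $b_j'$ be the sum of the coefficients of $u^0,\dots,u^J$ in $\phi(\gamma_\ell u)^j$. These are real by symmetry. As in Step 2, Cauchy's estimates give
$$|b_j'|\le C^{j+1},\qquad \Big|F(d)-\sum_{j\le J}b_j'\psi_j\Big|\le C\gamma_\ell^{J+1}.$$
The statistic
$$(1+Z_0)\sum_{j\le J}b_j'\sum_{I\subset\{1,\dots,d\},\,|I|=j}\ \prod_{i\in I}Z_i$$
has mean $\sum_{j\le J}b_j'\psi_j$ among cases and is bounded by $C^{J+1}d^J$. Its sample average proves (ii). ∎

## Appendix 3: Proof of Theorem 3

**Step 1: weights with vanishing moments.** Let $\alpha=rq$. Let $s$ be the least positive integer with $\alpha^s\le1/(2J+2)$, and put $\Lambda=s(J+1)\le C(J+1)^2$. The function
$$G(y)=\left[\frac{y-\alpha}{1-\alpha y}\,\{1-(\alpha y)^s\}\right]^{J+1}$$
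is a real polynomial of degree $\Lambda$, with a zero of order $J+1$ at $\alpha$.

On the unit circle, $|G|\le(1+\alpha^s)^{J+1}<2$. By Parseval's identity and the Cauchy–Schwarz inequality, the absolute values of its coefficients sum to at most $2\sqrt{\Lambda+1}$. Since $(r-\alpha)/(1-\alpha r)=\gamma$, we also have $G(r)\ge\gamma^{J+1}/2$.

Rescale the coefficients to $w_0,\dots,w_\Lambda$ with $\sum_k|w_k|=1$. Then
$$\sum_kw_kr^k\ge\frac{\gamma^{J+1}}{C(J+1)},\qquad m_i:=\sum_kw_k\alpha^k\binom ki=0\quad(0\le i\le J). \tag{16}$$
For every $i$ we have $|m_i|\le\{\alpha/(1-\alpha)\}^i$, because $\binom ki(1-\alpha)^i\alpha^{k-i}\le1$.

**Step 2: two processes.** If the constant in the theorem is large enough, its hypothesis implies $d\ge\Lambda$. Let $T=d+1$ and let treatments be independent Bernoulli($p$). Define $P_+$ and $P_-$ by drawing hazards, independently of treatment, as follows.

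- With probability $1/2$, set $\lambda_T^0=1/(2B)$.
- Otherwise draw $k$ with probability $|w_k|$, and a uniform random subset $\Omega\subset\{1,\dots,d\}$ of size $k$. Set $\lambda_j^0=1/B$ for $j\in\Omega$. Under $P_\pm$, set $\lambda_T^0=1\{\pm w_k>0\}/B$.

All other untreated hazards are zero, and $\lambda_j^1=B\lambda_j^0$. The pairs $(Y_j^0,Y_j^1)$ are drawn independently, subject to (5). Both processes lie in $\mathcal M_0$.

**Step 3: the data are close.** Treatments before time 1 carry no information, and records with $K\le d$ have the same probabilities under both laws.

A subject of the second kind with treatments $a=(a_1,\dots,a_d)$ survives time $d$ with probability $r^k1\{a=0\text{ on }\Omega\}$. Put
$$f(a)=\sum_kw_kr^k\,P(a=0\text{ on }\Omega\mid k).$$
Let $\mu$ be the Bernoulli law of $(A_1,\dots,A_T)$. The record $(a,a_T,K=T)$ has
$$P_+-P_-=\tfrac12B^{a_T-1}f(a)\,\mu(a,a_T).$$
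The record $(a,a_T,K=\infty)$ has the opposite difference. Subjects of the first kind give each of these records probability at least $\mu(a,a_T)/(4B)$.

Let $z_j=(p-a_j)/q$. Under $\mu$ these are independent, with mean zero and variance $p/q$. Since $1\{a=0\text{ on }\Omega\}=q^k\prod_{j\in\Omega}(1+z_j)$, averaging over $\Omega$ gives
$$f=\sum_{i=0}^{\Lambda}\frac{m_i}{\binom di}\sum_{|I|=i}\prod_{j\in I}z_j.$$
By (16), $E_\mu f=0$. So $P(K\le T)$ is the same under both laws, and it is at least $1/(4B)$. By orthogonality and $\binom di\ge(d/\Lambda)^i$,
$$E_\mu f^2=\sum_{i=J+1}^{\Lambda}\frac{m_i^2(p/q)^i}{\binom di}\le\sum_{i>J}\Big(\frac{c\Lambda}{d}\Big)^i,\qquad c=\frac{p\alpha^2}{q(1-\alpha)^2}.$$

The $\chi^2$ divergence between the two laws of one record is at most $4B^2E_\mu f^2$, both for a cohort member and for a case. If the constant in the theorem is large enough, then $c\Lambda/d\le1/2$ and
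$$n\chi^2\le8B^2n\,(c\Lambda/d)^{J+1}\le\tfrac12.$$
The Kullback–Leibler divergence between the two samples is at most $n\chi^2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

**Step 4: the estimands are apart.** Since $T=d+1$, we have $F(d)=P(K^0\le T)/P(K\le T)$. An untreated subject of the second kind survives time $d$ with probability $r^k$. By (16),
$$\delta:=F_+(d)-F_-(d)=\frac{\sum_kw_kr^k}{2B\,P(K\le T)}\ge\frac{\gamma^{J+1}}{C(J+1)}.$$
By Step 3, any estimator errs by at least $\delta/2$ with probability at least $1/4$ under one of the two laws. Its root mean squared error under that law is at least $\delta/4$. ∎
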